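# GAMES WITH BOUNDED, QUASI-CONVEX PAY-OFF

Claude

*Autonomous unpublished manuscript*

## I. Background.

Two players choose points $x\in A$ and $y\in B$, and the $y$-player pays the amount $M(x,y)$. In this paper $A$ is any non-empty set, $B$ is a compact convex subset of $\mathbb R^n$, and $M$ is continuous in $y$, with $0\le M\le 1$. The *order* of a mixed strategy is the number of points in its support. By the minimax theorem [8] the game has a value,

$$v=\sup_\mu\min_{y}M(\mu,y)=\min_\nu\sup_{x}M(x,\nu),\tag{1}$$

where $\mu$ runs over the distributions of finite order on $A$, and $\nu$ over all distributions on $B$. A strategy $\mu$ is *$\varepsilon$-effective* if $M(\mu,y)\ge v-\varepsilon$ for every $y$.

Bohnenblust, Karlin and Shapley [3] proved that if $M$ is convex in $y$, the $x$-player has $\varepsilon$-effective strategies of order at most $n+1$, for every $\varepsilon>0$. However many choices he has, the number he needs is governed by his opponent's dimension.

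Convexity depends on the scale in which outcomes are measured. The distance from an aiming point to a target is convex, but the probability of a miss, which increases with that distance, usually is not. The property that survives every increasing change of scale is *quasi-convexity*: each set $\{y:\varphi(y)\le s\}$ is convex. If the game contains a chance move, one meets averages of such functions. We therefore let $\mathcal Q$ denote the class of functions

$$f(y)=\mathbb E_\omega\,\varphi(y,\omega),$$

where each $\varphi(\cdot,\omega)$ is quasi-convex with values in $[0,1]$, and each $\varphi(y,\cdot)$ is measurable.

For these pay-offs the argument of [3] breaks down. There are no supporting planes, the $y$-player may need to randomize, and his expected loss may have any number of local minima. Our purpose is to find what replaces the number $n+1$.

## II. Summary and discussion of results.

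Let $N(n,\varepsilon)$ be the least number such that, in every game as above with $M(x,\cdot)\in\mathcal Q$ for all $x$, the $x$-player has an $\varepsilon$-effective strategy of order at most $N(n,\varepsilon)$. The letter $K$ will denote positive absolute constants, not always the same. Our main result is that, **for all $n\ge1$ and $0<\varepsilon\le 1/4$,**

$$K^{-1}\,n\,\varepsilon^{-2n/(n+1)}\ \le\ N(n,\varepsilon)\ \le\ K\,n\,\varepsilon^{-2n/(n+1)}.\tag{2}$$

Thus the order is determined in both variables at once. It remains linear in the dimension, and it does not depend on $A$ or on any modulus of continuity.

The upper bound is proved in §§III, IV and VI, and the lower bound in §VII. The examples are quasi-convex, with no chance move. For $\varepsilon\le1/8$ they can even be obtained from convex games by a single increasing change of scale.

Independent sampling from a nearly optimal strategy gives order $Kn/\varepsilon^2$, with equal weights (§V). By (2) this is best possible up to a constant when $n\ge\log_2(1/\varepsilon)$. For quasi-convex pay-offs we also show that $k$ observed plays of an unknown strategy of finite order suffice to find a reply whose expected loss is within $K\sqrt{n/k}$ of the best.

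Three earlier results are close to ours.

* If $B$ is replaced by a set of $m$ points, order $K\varepsilon^{-2}\log m$ suffices (Althöfer [2], Lipton and Young [12]).
* If the $y$-player wins or loses according as $y$ lies in a half-space chosen by his opponent, Matoušek's discrepancy theorem [14] gives the exponent $2n/(n+1)$. Alexander [1] proved the matching lower bound for the discrepancy of half-spaces.
* For general convex constraints one can count the points determined by $n$ of them, as Campi and Garatti do [6]. This leads to order $Kn\varepsilon^{-2}\log(1/\varepsilon)$ for quasi-convex games, the best bound we know how to draw from earlier work.

Matoušek's theorem rests on Haussler's packing bound [10], which requires finite Vapnik–Chervonenkis dimension. That is not available here, since $k$ convex sets in the plane can realize all $2^k$ patterns of membership. The main new step is Lemma 1.4. It shows that the *nearly best* replies to a mixed strategy obey a packing bound of Haussler's form, although the set of all replies does not. A poor reply can be approximated more coarsely, because its own excess loss absorbs the error.

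Lemma 1.1 is the familiar extreme-point form of Helly's theorem (compare [15]). The symmetry argument in Lemma 1.2 comes from Clarkson [7] and Gärtner and Welzl [9]. The combination of chaining with partial coloring follows [14], using the lemma of Lovett and Meka [13]. The exponential coordinates in §VII are suggested by the stretched grid of Bukh, Matoušek and Nivasch [4].

The order needed by the $y$-player is a different question, related to the one-sided approximants of Bukh and Nivasch [5]. It is not treated here.

## III. Theorem on quasi-convex functions.

In this section $B$ is any non-empty convex subset of $\mathbb R^n$, and no continuity is assumed. Fix $f_1,\dots,f_k\in\mathcal Q$ and positive weights $w_i$ with sum one. Put

$$G=\sum w_if_i,\qquad c=\inf_B G,\qquad \Delta(y)=G(y)-c,$$

$$\rho(y,t)=\sum w_i\,\big(f_i(t)-f_i(y)\big)_+,\qquad d(y,t)=\sum w_i\,|f_i(t)-f_i(y)|.$$

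Both $\rho$ and $d$ satisfy the triangle inequality, and

$$d(y,t)=2\rho(y,t)+G(y)-G(t)\le 2\rho(y,t)+\Delta(y).\tag{3}$$

The *first point* of a compact set is its least point in lexicographic order.

**LEMMA 1.1.** *Let $C_1,\dots,C_r$ be compact convex subsets of a compact convex set $D\subset\mathbb R^n$, with a common point. The first point $t$ of their intersection is also the first point of the intersection of at most $n$ of them. (The intersection of none is $D$.)*

Proof: The points of $D$ preceding $t$ form a convex set $E$ which misses $\bigcap C_i$. By Helly's theorem, some $n+1$ or fewer of the sets $E,C_1,\dots,C_r$ have no common point. One of these must be $E$, and the others serve. ∎

**LEMMA 1.2.** *Let $Y\subset B$ be finite and non-empty, and let $0<\delta\le1$. Some $t\in B$ satisfies $\rho(y,t)\le\delta$ for at least $(\delta/11)^n|Y|$ points $y\in Y$.*

Proof: Write $f_i=\mathbb E\,\varphi_i(\cdot,\omega)$. Choose $i$ with probability $w_i$, then $\omega$, then an independent $s$ uniform in $[0,1]$. Let

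$$C=\operatorname{conv}\{y\in Y:\varphi_i(y,\omega)\le s\}.$$

This random set has finitely many possible values. By quasi-convexity $\varphi_i(\cdot,\omega)\le s$ on $C$. Hence, for $y\in Y$ and $t\in B$,

$$\rho(y,t)\le\Pr\{\varphi_i(y,\omega)\le s<\varphi_i(t,\omega)\}\le\Pr\{y\in C,\ t\notin C\}.\tag{4}$$

Take $r=\lfloor 2n/\delta\rfloor$ independent copies $C_1,\dots,C_r$ of $C$, and let $D=\operatorname{conv}Y$. Let $t_y$ be the first point of the intersection of those copies which contain $y$.

Fix $y$, and adjoin one more copy $C_{r+1}$. Call an index $j\le r+1$ *bad* if $C_j$ contains $y$ but not the point $t_y$ computed from the other $r$ copies. By Lemma 1.1, the point computed from all $r+1$ copies is determined by at most $n$ of them. Omitting any other copy leaves that point unchanged, so at most $n$ indices are bad. Symmetry and (4) give

$$\mathbb E\,\rho(y,t_y)\le \frac n{r+1}<\frac\delta2 .$$

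By Markov's inequality there is a choice of $C_1,\dots,C_r$ for which $\rho(y,t_y)\le\delta$ for at least half of $Y$. By Lemma 1.1 the points $t_y$ take at most

$$\sum_{j\le n}\binom rj\le(er/n)^n\le(2e/\delta)^n$$

values. One of them serves a fraction at least $\frac12(\delta/2e)^n\ge(\delta/11)^n$ of $Y$. ∎

**LEMMA 1.3.** *For $0<\delta\le1$ there is a set $Y\subset B$ of at most $k(11/\delta)^{n+1}$ points such that every $y\in B$ has some $t\in Y$ with $\rho(y,t)\le2\delta$.*

Proof: Classify the points of $B$ by the vector $(\lfloor f_i(y)/\delta\rfloor)_i$, and take one point from each class. There are at most $(1+1/\delta)^k<e^{k/\delta}$ of these representatives. Apply Lemma 1.2 repeatedly, each time discarding the representatives served. None remains after $\lceil (k/\delta)(11/\delta)^n\rceil$ steps. Passing from a representative to another point of its class adds at most $\delta$ to $\rho$. ∎

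**LEMMA 1.4.** *Let $0<\delta\le1$. A set of points with $\Delta\le\delta$, whose mutual distances $d$ exceed $6\delta$, has at most $(11/\delta)^n$ members.*

Proof: If $y$ is a member and $\rho(y,t)\le\delta$, then $d(y,t)\le3\delta$ by (3). So no point $t$ serves two members. Apply Lemma 1.2 to any finite subset. ∎

We use this lemma to build chains. For $j\ge0$ let $B_j=\{y:\Delta(y)\le2^{-j}\}$. Let $Z_j$ be a maximal subset of $B_j$ with mutual distances greater than $6\cdot2^{-j}$. Since $d\le1$, the set $Z_0$ is a single point $z_0$. By maximality, each $z\in Z_j$, $j\ge1$, has a *parent* $z^-\in Z_{j-1}$, and

$$|Z_j|\le(11\cdot2^j)^n,\qquad d(z,z^-)\le12\cdot2^{-j}.\tag{5}$$

Given $0<\delta\le1$, let $J$ be the least integer with $2^{-J}\le\delta$. For $y\in B$ take the largest $j\le J$ with $y\in B_j$. Then $2^{-j}\le\max(2\Delta(y),\delta)$, so there is $y^*\in Z_j$ with

$$d(y,y^*)\le12\Delta(y)+6\delta.\tag{6}$$

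Thus $y$ is joined to $z_0$ through $y^*$ and its successive parents.

**LEMMA 1.5** (Lovett and Meka [13, Theorem 4]). *Let finitely many vectors $a_\nu\in\mathbb R^m$ and thresholds $\gamma_\nu\ge0$ satisfy $\sum\exp(-\gamma_\nu^2/16)\le m/16$. Then some $\xi\in[-1,1]^m$ has at least $m/2$ coordinates equal to $\pm1$ and satisfies $|\xi\cdot a_\nu|\le\gamma_\nu\|a_\nu\|_2$ for all $\nu$.*

In [13] the coordinates are arbitrarily close to $\pm1$. The form stated follows by compactness.

**LEMMA 1.6.** *Let $n\ge2$ and $k\ge100n$, and let real numbers $\alpha_i,\beta_i$ be given. There are weights $w_i'\ge0$, at most $7k/8$ of them positive, which leave $\sum w_i$, $\sum w_i\alpha_i$ and $\sum w_i\beta_i$ unchanged and satisfy*

$$\sum w_i'f_i\ge c-K(n/k)^{(n+1)/(2n)}\quad\text{on }B.$$

Proof: Put $\delta=n/k$, and take $Y$ from Lemma 1.3. The set $I=\{i:w_i\le2/k\}$ has at least $k/2$ members. The vectors $a(y)=(w_if_i(y))_{i\in I}$ satisfy

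$$\|a(y)-a(t)\|_2^2\le(2/k)\,d(y,t).\tag{7}$$

Let $\theta_j=400(11\cdot2^j)^n/k$. We apply Lemma 1.5 in $\mathbb R^I$ to the following vectors:

(i) $(w_i)$, $(w_i\alpha_i)$, $(w_i\beta_i)$ and $a(z_0)$, with threshold $0$;

(ii) $a(z)-a(z^-)$ for $z\in Z_j$, $1\le j\le J$, with threshold $\gamma_j=(32\log^+\theta_j)^{1/2}$;

(iii) $a(t)-a(t^*)$ for $t\in Y$, with threshold $\gamma$ given by $\exp(\gamma^2/16)=400(11/\delta)^{n+1}$.

The $\theta_j$ form a geometric progression of ratio at least 4. The sum in Lemma 1.5 is therefore at most

$$4+\frac k{400}\sum_j\min(\theta_j,\theta_j^{-1})+\frac k{400}\le4+\frac k{150}+\frac k{400}\le\frac k{32}\le\frac{|I|}{16}.$$

Let $\xi$ be the vector obtained. Changing its sign if necessary, we may suppose that at least $k/8$ of its coordinates equal $-1$. Put $w_i'=w_i(1+\xi_i)$ for $i\in I$, and $w_i'=w_i$ otherwise. By (i) the three sums are unchanged.

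It remains to estimate $G'=\sum w_i'f_i=G+\xi\cdot a$. Put $b=220k^{-1/n}$, so that $\theta_j\le(2^jb)^n$. By (5) and (7), the links of type (ii) in any chain contribute at most

$$\sum_j\gamma_j\sqrt{\frac{24\cdot2^{-j}}k}\le K\sqrt{\frac nk}\sum_j\sqrt{2^{-j}\log^+(2^jb)}\le K\sqrt{\frac{nb}k}\le K\delta^{(n+1)/(2n)}.$$

By (6) and (7), the link of type (iii) contributes at most

$$\gamma\sqrt{\frac{24(\Delta(t)+\delta/2)}k}\le\Delta(t)+\frac\delta2+\frac{6\gamma^2}k\le\Delta(t)+K\delta\log\frac1\delta.$$

Since $n\ge2$, we have $\delta\log(1/\delta)\le K\delta^{3/4}\le K\delta^{(n+1)/(2n)}$. As $G(t)=c+\Delta(t)$, the term $\Delta(t)$ cancels, and

$$G'(t)\ge c-K\delta^{(n+1)/(2n)}\qquad(t\in Y).$$

Finally, given $y\in B$, take $t\in Y$ with $\rho(y,t)\le2\delta$. Since $0\le w_i'\le2w_i$, we have $G'(y)\ge G'(t)-4\delta$. ∎

**THEOREM 1.** *Let $f_1,\dots,f_k\in\mathcal Q$ be defined on a convex set $B\subset\mathbb R^n$, and suppose a convex combination $\sum w_if_i$ is at least $c$ on $B$. For $0<\varepsilon\le1$ there is a convex combination $\sum w_i'f_i$, with at most*

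$$K\,n\,\varepsilon^{-2n/(n+1)}$$

*non-zero terms, which is at least $c-\varepsilon$ on $B$. Any two prescribed linear forms in the weights may be kept unchanged.*

Proof: The case $n=1$ is treated in §VI. For $n\ge2$, fix $k_0\ge100n$, and apply Lemma 1.6 as long as more than $k_0$ weights are positive. Read backwards, the numbers of terms to which it is applied exceed $k_0,\ (8/7)k_0,\ (8/7)^2k_0,\dots$. The total loss is therefore at most

$$K(n/k_0)^{(n+1)/(2n)}\sum_{s\ge0}(7/8)^{s/2}.$$

This is at most $\varepsilon$ when $k_0$ is a sufficiently large absolute multiple of $n\varepsilon^{-2n/(n+1)}$. ∎

**COROLLARY 1.1.** *Let finitely many convex sets in $\mathbb R^n$ carry weights with sum one, and suppose no point is covered by weight more than $p$. For $0<\varepsilon\le1$, some $Kn\varepsilon^{-2n/(n+1)}$ or fewer of the sets can be given new weights with sum one, so that no point is covered by weight more than $p+\varepsilon$.*

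Proof: Take for $f_i$ the indicator of the complement of the $i$-th set. ∎

## IV. Application to games.

**THEOREM 2.** *In a game as in §I, let $M(x,\cdot)\in\mathcal Q$ for every $x$. For $0<\varepsilon\le1$ the $x$-player has an $\varepsilon$-effective strategy of order at most $Kn\varepsilon^{-2n/(n+1)}$.*

Proof: By (1), some strategy of finite order is $(\varepsilon/2)$-effective. Apply Theorem 1 to it, with $\varepsilon/2$. ∎

The zero-sum condition can be dropped when both players have pay-offs of this kind.

**COROLLARY 2.1.** *Let $A,B\subset\mathbb R^n$ be compact and convex. Let the two players have continuous losses $M_1,M_2:A\times B\to[0,1]$, with $M_1(\cdot,y)\in\mathcal Q$ and $M_2(x,\cdot)\in\mathcal Q$. For $0<\varepsilon\le1$ there is a pair of strategies, each of order at most $Kn\varepsilon^{-2n/(n+1)}$, from which neither player can gain more than $\varepsilon$ by deviating.*

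Proof: By uniform continuity, a Nash equilibrium $(\mu,\nu)$ of a sufficiently fine finite subgame allows gains of at most $\varepsilon/2$. Apply Theorem 1, with $\varepsilon/2$, to the functions $M_2(x,\cdot)$ and the weights $\mu$, keeping both expected losses against $\nu$ unchanged. The second player's possible gain rises by at most $\varepsilon/2$, and the first player's does not change. Then treat $\nu$ in the same way. ∎

## V. Finding strategies by sampling.

Let $\mu$ have finite order, and let $x_1,\dots,x_k$ be independent draws from it, where $k\ge n$. Write $M_k(y)=\frac1k\sum M(x_i,y)$. The bounds below do not depend on the order of $\mu$.

**THEOREM 3.** *In a game as in §I:*

(a) *If every $M(x,\cdot)$ belongs to $\mathcal Q$, then*

$$\mathbb E\min_yM_k(y)\ge\min_yM(\mu,y)-K\sqrt{n/k}.$$

(b) *Suppose every $M(x,\cdot)$ is quasi-convex. Let $L=\lceil k/n\rceil$, and let $\hat y$ be the first point of the compact set on which $\sum_i\lceil LM(x_i,y)\rceil$ is least. Then*

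$$\mathbb E\,M(\mu,\hat y)\le\min_yM(\mu,y)+K\sqrt{n/k}.$$

Proof: Draw $2k$ points. Use the notation of §III for the functions $f_i=M(x_i,\cdot)$, with weights $1/(2k)$ and $\delta=n/k$. Let independent random signs $\sigma_i$ select one member of each pair $(x_i,x_{k+i})$. The selected and rejected points form two independent samples of size $k$. Their mean pay-offs are $G+X$ and $G-X$, where

$$X=\frac1{2k}\sum_{i\le k}\sigma_i(f_i-f_{k+i}).$$

Hold the $2k$ points fixed. Hoeffding's inequality gives

$$\mathbb E_\sigma\exp\big(\theta(X(y)-X(t))\big)\le\exp\big(\theta^2d(y,t)/(2k)\big).\tag{8}$$

By (5) and (8), the expected maximum of $|X(z)-X(z^-)|$ over $Z_j$ is at most $K\sqrt{nj2^{-j}/k}$. These bounds have sum at most $K\sqrt{n/k}$. By (6) and (8), with $\theta=k/12$,

$$\mathbb E_\sigma\exp\big(\theta[X(y^*)-X(y)-\Delta(y)/2]\big)\le e^{\theta\delta/4}.$$

So the expected maximum of the bracket over a finite set $Y$ is at most $\delta/4+12k^{-1}\log|Y|$. Also $\mathbb E_\sigma X(z_0)=0$. It follows that, for any $Y$ independent of the signs with $\log|Y|\le Kn\log(2k/n)$,

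$$\mathbb E_\sigma\max_{y\in Y}\big[-X(y)-\Delta(y)/2\big]\le K\sqrt{n/k}.\tag{9}$$

For (a), take $Y$ from Lemma 1.3. The weights of $G+X$ are at most twice those of $G$, so $\min_B(G+X)\ge\min_Y(G+X)-4\delta$. By (9), the numbers $m_k=\mathbb E\min M_k$ satisfy $m_k\ge m_{2k}-K\sqrt{n/k}$. Sum this over $k,2k,4k,\dots$. Since $\mu$ has finite order, the law of large numbers gives $m_k\to\min_yM(\mu,y)$, and (a) follows.

For (b), compute $\hat y$ from the selected sample. It is the first point of the intersection of the sets $\{f_i\le\lceil Lf_i(\hat y)\rceil/L\}$, taken over that sample. By Lemma 1.1 it belongs to the set $Y$ of first points of intersections of at most $n$ of the $2k(L+1)$ sets $\{f_i\le l/L\}$, $0\le l\le L$. This $Y$ is admissible in (9).

The point $\hat y$ minimizes $G+X$ to within $1/L\le\delta$, and $\mathbb E_\sigma\min(G+X)\le c$. Hence $\mathbb E_\sigma(\Delta+X)(\hat y)\le\delta$. The identity

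$$G-X=c+3(\Delta+X)+4(-X-\Delta/2)$$

now gives $\mathbb E_\sigma(G-X)(\hat y)\le c+K\sqrt{n/k}$. Average over the $2k$ points. The left side becomes $\mathbb E\,M(\mu,\hat y)$, while $\mathbb E\,c\le\min_yM(\mu,y)$. ∎

## VI. The case of one dimension.

For $n=1$, Theorem 1 holds with at most $2/\varepsilon+4$ terms.

Along any finite increasing sequence of points, a quasi-convex function is first non-increasing and then non-decreasing. Every member of $\mathcal Q$ therefore has total variation at most 2. Let $V_i(y)$ be the variation of $f_i$ on $B\cap(-\infty,y]$, and let $V=\sum w_iV_i$. Divide $B$ into the non-empty intervals

$$I_l=\{y:l\varepsilon\le V(y)<(l+1)\varepsilon\}.$$

There are at most $2/\varepsilon+1$ of them. Because all the $V_i$ are non-decreasing, the oscillations on $I_l$ satisfy

$$\sum w_i\operatorname{osc}f_i\le\sum w_i\operatorname{osc}V_i=\operatorname{osc}V\le\varepsilon.$$

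Hence the numbers $m_{il}=\inf_{I_l}f_i$ satisfy $\sum_iw_im_{il}\ge c-\varepsilon$ for each $l$.

By Carathéodory's theorem, a probability vector $w'$ with at most $2/\varepsilon+4$ positive entries reproduces all these sums and the two prescribed linear forms. On $I_l$ we then have $\sum w_i'f_i\ge\sum w_i'm_{il}\ge c-\varepsilon$, as required.

## VII. Sharpness of the results.

We shall place copies of one matrix game on $h$ parallel layers. Further strategies will force the $x$-player to spread his weight over the layers, and the matrix will force him to use many strategies within a layer.

Call a $q\times m$ matrix $g$ *$\beta$-resistant*, where $0<\beta\le1$, if it has the following properties. Its entries lie in $[-1,1]$, and all its row and column sums vanish. For every vector $z\ge0$ with at most $q/2$ positive entries, its columns $g_b$ satisfy

$$\min_b\,z\cdot g_b\le-\beta\|z\|_1.$$

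**LEMMA 4.1.** *For positive integers $n,p$ there is a $1/(6\sqrt p)$-resistant matrix with $np$ rows and $100p2^n$ columns.*

Proof: We begin with a standard fact about random signs. Let $H_1,\dots,H_{100p}$ be independent and uniform in $\{\pm1\}^p$. For a unit vector $\zeta$, the variable $\zeta\cdot H_1$ has second moment 1 and fourth moment at most 3. Hence $\mathbb E|\zeta\cdot H_1|\ge1/\sqrt3$. Symmetrization and the contraction principle [11] give

$$\mathbb E\sup_{\|\zeta\|_2=1}\Big(\mathbb E|\zeta\cdot H_1|-\frac1{100p}\sum_s|\zeta\cdot H_s|\Big)\le\frac2{100p}\,\mathbb E\Big\|\sum_sH_s\Big\|_2\le\frac15.$$

So the $H_s$ can be fixed in such a way that the mean of $|\zeta\cdot H_s|$ over $s$ is at least $\|\zeta\|_2/3$ for every $\zeta\in\mathbb R^p$.

For each $s$ and each $\sigma\in\{\pm1\}^n$, form the vector $(\sigma_1H_s,\dots,\sigma_nH_s)\in\mathbb R^{np}$. Subtract from its entries their mean, and divide by two. These are the columns. Their sums vanish, and the row sums vanish because $\sigma\mapsto-\sigma$ changes the sign of a column.

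Let $z\ge0$ have at most $np/2$ positive entries. Subtract its mean, and write the result as $\zeta=(\zeta_1,\dots,\zeta_n)$, with $\zeta_l\in\mathbb R^p$. The negative entries of $\zeta$ total at least $\|z\|_1/2$ in absolute value, so $\|\zeta\|_1\ge\|z\|_1$. Choose the best $\sigma$ for each $s$, and average over $s$. This gives

$$\min_bz\cdot g_b\le-\frac16\sum_l\|\zeta_l\|_2\le-\frac{\|\zeta\|_1}{6\sqrt p}\le-\frac{\|z\|_1}{6\sqrt p}.\qquad∎$$

For the next lemma, let $U\subset[0,1]^n$ be finite, and define $T$ by $T^\varepsilon=2(n+1)$. Write

$$T^u=(T^{u_1},\dots,T^{u_n}),\qquad B=\operatorname{conv}\{T^u:u\in U\},\qquad \ell_i(y)=\log_Ty_i,$$

$$U(y)=\{u\in U:\ u_i\le\ell_i(y)+\varepsilon\text{ for all }i\}.$$

Each $\ell_i$ is continuous and quasi-convex on $B$, with values in $[0,1]$.

**LEMMA 4.2.** *The set $U(y)$ is non-empty for every $y\in B$. For each $f:U\to[0,1]$ there is a continuous quasi-convex $F:B\to[0,1]$ with*

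$$F(T^u)\le f(u),\qquad F(y)\ge\min_{u\in U(y)}f(u).\tag{10}$$

Proof: By Carathéodory's theorem, a point in the convex hull of some of the $T^u$ is coordinatewise at least $T^u/(n+1)$ for one of them. This proves the first assertion. Put

$$F_0(y)=\min\{s:y\in\operatorname{conv}\{T^u:f(u)\le s\}\},$$

$$F(y)=\inf_{y'\in B}\max\big(F_0(y'),\,2(n+1)\|y-y'\|_\infty\big).$$

The function $F$ is Lipschitz, its strict sublevel sets are convex, and $0\le F\le F_0$. In particular $F(T^u)\le f(u)$.

Suppose $F(y)<s\le1$. Then some $y'$ has $F_0(y')<s$ and $\|y-y'\|_\infty<1/(2n+2)$. So there is $u$ with $f(u)<s$ and, for all $i$,

$$y_i\ge\frac{T^{u_i}}{n+1}-\frac1{2n+2}\ge\frac{T^{u_i}}{2n+2}.$$

This $u$ lies in $U(y)$, which proves the second inequality. ∎

**LEMMA 4.3.** *Let $g$ be a $\beta$-resistant $q\times m$ matrix, and let $h$ be a positive even integer with $h\varepsilon\le\beta/100$. Suppose $r_1,\dots,r_m\in[-\frac14,\frac14]^n$ each have coordinate sum zero, and*

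$$\|r_b\pm r_{b'}\|_1>n/h\qquad(b\ne b').\tag{11}$$

*Then there is a game as in §I, with $A$ finite and $M$ quasi-convex in $y$, in which every $\varepsilon$-effective strategy has order at least $hq/12$.*

Proof: *The game.* Put $s_j=\frac14+(j-\frac12)/(2h)$. Let $U$ consist of the points $s_j\mathbf 1\pm r_b$, where $1\le j\le h$ and $\mathbf 1=(1,\dots,1)$. We say that such a point has *layer* $j$ and *label* $b$.

For $1\le j\le h$ and $1\le a\le q$, define $f_{ja}$ on $U$ to be

* $1$ on the layers below $j$,
* $(1+g_{ab})/2$ at the points of layer $j$ with label $b$,
* $0$ on the layers above $j$.

Let $F_{ja}$ be the function given by Lemma 4.2. The $x$-player has $hq+n$ pure strategies, with pay-offs

$$F_{ja}(y)-\frac{j-\frac12}h\qquad\text{and}\qquad\ell_i(y)-\frac12.$$

Call this pay-off $R$, and set $M=(1+R)/2$. Then $0\le M\le1$.

*The value of $R$ is at least $-\varepsilon$.* Give weight $1/(3hq)$ to each strategy $(j,a)$, and weight $2/(3n)$ to each strategy $i$. Fix $y\in B$, and let $\bar\ell$ be the mean of the $\ell_i(y)$. Let $j$ be the largest index in $\{1,\dots,h+1\}$ with $s_j\le\bar\ell+\varepsilon$. It exists because $U(y)$ is non-empty.

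The set $U(y)$ has no point in a layer above $j$. If $j\le h$, it cannot contain two points of layer $j$ with different labels. Indeed, by (11) their coordinatewise maximum would have mean greater than $s_j+1/(2h)=s_{j+1}$.

By (10) and the vanishing of the column sums, the mean of all the functions $F_{j'a}$ at $y$ is at least $(h-j+\frac12)/h$. For $j=h+1$ this is trivial. The expected pay-off is thus at least

$$\frac13\Big(\frac{h-j+\frac12}h-\frac12\Big)+\frac23\Big(s_j-\varepsilon-\frac12\Big)=-\frac23\varepsilon.$$

*Effective strategies have large order.* A strategy which is $\varepsilon$-effective for $M$ guarantees at least $-3\varepsilon$ in $R$. Let $z_j\in\mathbb R^q$ be its vector of weights on the strategies $(j,a)$. Put $\lambda_j=\|z_j\|_1$ and $\Lambda=\sum\lambda_j$.

Let the $y$-player choose $T^u$, where $u=s_j\mathbf 1\pm r_b$ with equal probabilities. By (10) the expected pay-off is at most $\phi_j+\frac12z_j\cdot g_b$, where

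$$\phi_j=(1-\Lambda)\Big(s_j-\frac12\Big)+\sum_{j'>j}\lambda_{j'}+\frac{\lambda_j}2-\sum_{j'}\lambda_{j'}\frac{j'-\frac12}h.$$

Direct summation gives $\sum\phi_j=0$. Put $e_j=\phi_j+3\varepsilon$. Then

$$e_j\ge-\tfrac12\min_bz_j\cdot g_b\ge0,\qquad\sum e_j=3h\varepsilon,\tag{12}$$

where the middle inequality uses the vanishing row sums. Subtracting consecutive $\phi_j$ gives

$$\lambda_j+\lambda_{j+1}=\frac{1-\Lambda}h+2(e_j-e_{j+1}).\tag{13}$$

Sum (13) over odd $j$. We obtain $\Lambda\ge(1-\Lambda)/2-6h\varepsilon$, that is,

$$\Lambda\ge\tfrac13-4h\varepsilon.$$

Call a layer *full* if $z_j$ has more than $q/2$ positive entries, and let $P$ be the number of full layers. Sum (13) over those pairs $(j,j+1)$, $j$ odd, which contain a full layer. This shows that the full layers carry weight at most $P/h+6h\varepsilon$. Every other layer has $e_j\ge\beta\lambda_j/2$, so by (12) the other layers carry weight at most $6h\varepsilon/\beta$. Therefore

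$$\frac Ph\ge\frac13-\frac{16h\varepsilon}\beta>\frac16.$$

The order is at least $Pq/2\ge hq/12$. ∎

**THEOREM 4.** *For every $n\ge1$ and $0<\varepsilon\le1/4$ there is a game as in §I, with $A$ finite and $M$ quasi-convex in $y$, in which every $\varepsilon$-effective strategy of the $x$-player has order at least $K^{-1}n\varepsilon^{-2n/(n+1)}$.*

Proof: Put $\varepsilon_0=2^{-33}$.

*Case 1: $\varepsilon\le\varepsilon_0$ and $n\ge2$.* Let

$$p=\big\lfloor(\varepsilon_0/\varepsilon)^{2(n-1)/(n+1)}\big\rfloor,\qquad h=2^{22}\big\lceil p^{1/(n-1)}\big\rceil.$$

Take the matrix of Lemma 4.1. The condition $h\varepsilon\le\beta/100$ holds because

$$600h\varepsilon\sqrt p\le2^{33}\varepsilon\,p^{(n+1)/(2n-2)}\le1.$$

To find the $r_b$, consider the integer points of $[-h,h]^n$ with coordinate sum zero. Zero is the most frequent sum, since convolutions of symmetric unimodal sequences are symmetric and unimodal. The number of these points is therefore at least

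$$\frac{(2h+1)^n}{2nh+1}\ge\frac{(2h)^{n-1}}n\ge h^{n-1}.$$

An $\ell_1$-ball of radius $4n$ about an integer point contains at most $2^n\binom{5n}n\le64^n$ integer points. Select points successively, each time discarding the balls about the selected point and its negative. At least

$$\frac{h^{n-1}}{2\cdot64^n}\ge100p2^n$$

points are selected. After division by $4h$ they satisfy (11). By Lemma 4.3 the order is at least

$$\frac{hnp}{12}\ge n\,p^{n/(n-1)}\ge\frac n4\Big(\frac{\varepsilon_0}\varepsilon\Big)^{2n/(n+1)}\ge\frac{\varepsilon_0^2}4\,n\,\varepsilon^{-2n/(n+1)}.$$

*Case 2: $\varepsilon\le\varepsilon_0$ and $n=1$.* The $1\times1$ zero matrix is $1$-resistant. Apply Lemma 4.3 with $r_1=0$, taking for $h$ the largest even integer not exceeding $1/(100\varepsilon)$.

*Case 3: $\varepsilon_0<\varepsilon\le1/4$.* It suffices to force order greater than $n$. Identify $y\in\mathbb R^n$ with a polynomial $P_y$ of degree less than $n$. For $x=1,\dots,4n$ put

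$$M(x,y)=\min\big(1,\max(0,\,1-(-1)^xP_y(x))\big).$$

By interpolation, any $n$ of these functions have a common zero. Let $B$ be a ball containing such a zero for each choice of $n$ functions. Then a strategy of order at most $n$ guarantees only $0$.

If $M(2l-1,y)$ and $M(2l,y)$ are both less than 1, then $P_y$ changes sign between $2l-1$ and $2l$. This happens for at most $n-1$ of the $2n$ values of $l$. The uniform strategy therefore guarantees at least $(n+1)/(4n)>1/4$, and no strategy of order at most $n$ is $\varepsilon$-effective. ∎

Theorems 2 and 4 prove (2). We close by returning to the change of scale discussed in §I.

**COROLLARY 4.1.** *For $0<\varepsilon\le1/8$, the pay-off in Theorem 4 may be taken of the form $\psi(M_0(x,y))$, where $M_0$ is continuous and convex in $y$, and $\psi$ is a continuous increasing function which does not depend on $x$.*

Proof: Take the game $M$ of Theorem 4 for $2\varepsilon$, and an integer $L\ge4/\varepsilon$. Choose $\tau>0$ so that $\|y-y'\|_2<\tau$ implies $|M(x,y)-M(x,y')|<1/L$ for all $x$.

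For $0\le l<L$ let $D_l(x,y)$ be the distance from $y$ to $\{M(x,\cdot)\le l/L\}$, or the constant $\tau$ if that set is empty. These functions are convex in $y$ and have a common bound $S>0$. Define

$$b_0=0,\qquad a_l=\frac{b_l+1}\tau,\qquad b_{l+1}=b_l+Sa_l,\qquad M_0=\sum_{l<L}a_lD_l.$$

If $M\le l/L$ then $M_0\le b_l$. If $M\ge(l+1)/L$ then $D_l\ge\tau$, so $M_0>b_l$.

Let $\psi$ be piecewise linear with $\psi(b_l)=l/L$. Then $|\psi(M_0)-M|\le2/L\le\varepsilon/2$. A strategy which is $\varepsilon$-effective for $\psi(M_0)$ is therefore $2\varepsilon$-effective for $M$, and Theorem 4 applies to it. ∎
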